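\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\hD}{\widehat\Delta}

\title{Approximate Nearest Neighbors in Limited Space\\ for Every Finite $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits are needed to store $n$ points of $\ell_p^d$ so that a $(1+\epsilon)$-approximate nearest neighbor of a new point can be reported with probability $1-\delta$. Suppose that the dimension and the integer coordinates are bounded by $n^{O(1)}$. For $p=2$ and $\delta\geq1/n^{O(1)}$, Indyk and Wagner showed that $O(\epsilon^{-2}n\log n\log(1/\epsilon))$ bits suffice. We strengthen this theorem and extend it to every fixed $p<\infty$. For $p>2$, where estimating a single distance takes $d^{\Omega(1)}$ bits, we give a sketch of $O(\epsilon^{-p}n\log n\log\frac{\log n}{\epsilon\delta})$ bits, and we prove that $\Omega(\epsilon^{-p}n\log n\log\frac1\delta)$ bits are necessary in high dimension. The bounds match once $\delta\leq\epsilon/\log n$. For $1\leq p\leq2$ we give a sketch of $O(\epsilon^{-2}n\log(\lambda/\delta)+n\log n)$ bits, where $\lambda\leq n$ is the doubling constant of the data set and the query is unrestricted.
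\end{abstract}

\section{Introduction}

In $(1+\epsilon)$-approximate nearest neighbor search, a set $X$ of $n$ points in $\R^d$ is preprocessed into a data structure. Given a query $y$, the structure must name a point of $X$ whose distance from $y$ is within a factor $1+\epsilon$ of the smallest. For large data sets memory is often the scarce resource, and one would like to discard $X$ and answer queries from a short \emph{sketch} of it.

Table~\ref{tbl} lists the known sketch sizes. In Euclidean space, dimension reduction \cite{JL} gives $O(\epsilon^{-2}\log^2n)$ bits per point. Indyk and Wagner \cite[Theorem 1.1]{IW18} lowered this to $O(\epsilon^{-2}\log n\log(1/\epsilon))$, and proved a lower bound of $\Omega(\epsilon^{-2}\log n)$ for failure probability below $1/n^2$. Their later sketch \cite{IW22} has no $\log(1/\epsilon)$ factor, but it only concerns distances inside $X$.

\begin{table}[h]
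\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
& Norm & Bits per point & Comments\\
\hline
\cite{JL} & $p=2$ & $\epsilon^{-2}\log^2n$ & Also gives distances to $y$\\
\cite{IW18} & $p=2$ & $\epsilon^{-2}\log n\log(1/\epsilon)$ & \\
\cite{IW22} & $p\leq2$ & $\epsilon^{-2}\log n$ & No queries outside $X$\\
\cite{IWo} & $p>2$ & $d^{1-2/p}\,\mathrm{poly}(\epsilon^{-1}\log n)$ & Also gives distances to $y$\\
\cite{HNSVW} & $p>2$ & $\epsilon^{-p-2}\,n\,\mathrm{polylog}\,n$ & Reads few coordinates of $y$\\
\hline
This paper & $p\leq2$ & $\epsilon^{-2}\log(\lambda/\delta)+\log n$ & Doubling constant $\lambda\leq n$\\
This paper & $p>2$ & $\epsilon^{-p}\log n\log(\log n/(\epsilon\delta))$ & \\
This paper & $p>2$ & $\Omega(\epsilon^{-p}\log d\log(1/\delta))$ & Lower bound\\
\hline
\end{tabular}
\caption{Sketches for $n$ points in $\ell_p^d$ with coordinates in $\{-\Phi,\ldots,\Phi\}$, for one query and failure probability $\delta$. In the table, $d$, $\Phi$ and $1/\delta$ are at most $n^{O(1)}$.}
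\label{tbl}
\end{table}

For $p>2$ the published bounds are much larger. A sketch that estimates the distance from $y$ to even one point needs $\Omega(d^{1-2/p})$ bits \cite{BJKS}, so the dimension reduction step of \cite{IW18} has no analogue. Herold, Nanongkai, Spoerhase, Varma and Wu \cite{HNSVW} avoid this obstacle by comparing distances without estimating them, but their structure has size quadratic in $n$. See \cite{WZ} for a recent account of this line of work and for the case $p=\infty$.

\paragraph{Our results}
We show that every $\ell_p$ with $p<\infty$ admits sketches of roughly logarithmic size per point. Suppose that $q$ queries must all be answered correctly with probability $1-\delta$ (see Section~\ref{s:formal}). Throughout, $p$ is fixed and hidden constants may depend on it.

\begin{theorem}\label{thm:ub}
The all-nearest-neighbors problem in $\ell_p$ has sketches of the following sizes.
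\begin{enumerate}
\item[(a)] If $2<p<\infty$ and $L=\log(nd\Phi)$, then
\[ O\left(\frac{nL}{\epsilon^p}\cdot\log\frac{qL}{\epsilon\delta}\right)\ \text{bits.} \]
\item[(b)] If $1\leq p\leq2$ and $X$ has doubling constant at most $\lambda$, then
\[ O\left(n\left(\frac{\log(\lambda q/\delta)}{\epsilon^2}+\log n+\log\log\Phi\right)+\log d\right)\ \text{bits.} \]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{s:large} and~\ref{s:small}. One can always take $\lambda=n$, so part (b) contains the bound of \cite{IW18} without its $\log(1/\epsilon)$ factor.\footnote{This comparison is for $\delta\geq1/n^{O(1)}$. For smaller $\delta$, the proof in \cite{IW18} projects to dimension $O(\epsilon^{-2}\log(nq/\delta))$, so the $\log n$ in its leading term should be read as $\log(nq/\delta)$. With that reading the comparison holds for all $\delta$.} When $\lambda$, $q$ and $\delta$ are constants, it replaces the product $\epsilon^{-2}\log n$ by the sum $\epsilon^{-2}+\log n$.

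In part (a), the term $\log(1/\delta)$ multiplies $L$, whereas in part (b) it is only added to the other logarithms. Our second theorem shows that this difference is inherent.

\begin{theorem}\label{thm:lb}
For every $2<p<\infty$ there is $c>0$ such that the following holds. Suppose that $\epsilon,\delta\leq c$, that $\epsilon^{-1}\log(1/\delta)\leq d^{c}$, and that $\Phi\geq nd^7$. Then every sketch for the all-nearest-neighbors problem in $\ell_p$, even with $q=1$ and shared randomness, has
\[ \Omega\left(\frac{n\log d}{\epsilon^p}\cdot\log\frac1\delta\right)\ \text{bits.} \]
\end{theorem}

The proof is in Appendix~\ref{s:lb}. Take $q=1$, $d=n^{\Theta(1)}$ and $\Phi=n^{O(1)}$ in the range of Theorem~\ref{thm:lb}. For all $\delta\leq\epsilon/\log n$ in that range, the optimal size is then
\[ \Theta\big(\epsilon^{-p}\,n\log n\log(1/\delta)\big). \]
In particular, at $\delta=n^{-3}$ and constant $\epsilon$, the cost per point jumps from $\Theta(\log n)$ to $\Theta(\log^2n)$ as soon as $p$ exceeds $2$. For constant $\delta$ our bounds differ by a factor $O(\log\log n+\log(1/\epsilon))$, and we leave this gap open. Our results concern space only, and we do not optimize the query time.

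\paragraph{Our techniques}
Let $F(x)=\norm{x-y}_p^p$. We never estimate $F$ itself, only differences $F(a)-F(b)$. As in \cite{HNSVW}, one pair can be compared by sampling coordinates on which $a$ and $b$ differ. Differences add up along paths, so it is enough to handle the edges of a graph on $X$. A graph with $O(n)$ edges may force long detours, and these magnify the errors. We build a graph in which the edges used for long detours are so rare that they can be given much higher precision. It combines nets with the superclustering method of Elkin and Peleg \cite{EP}. Summing random estimates along tree paths was used in \cite{IW22}, building on \cite{AK}.

A union bound over the edges would now cost $\log n$ samples per edge, of $L$ bits each. To avoid this product for $p>2$, we group nearby edges around a common root and split the coordinates of each edge in two. Some coordinates carry much more weight in the group as a whole than in this edge. We sample those in a coordinated way, list them once for the whole group, and let each edge refer to them by a very short hash. This step uses scaling by exponential random variables, as in \cite{And}; see \cite{BBMWWZ} for a related use in sketching $\ell_p$ distances. Each remaining coordinate belongs to few edges. Hence, for most edges, the query almost agrees with the root on these coordinates, and we can make the estimate correct at the root in advance.

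For $p\leq2$ we use the same graph with a one-bit projection estimator \cite{Li}, and take the union bound over nets, in the manner of Indyk and Naor \cite{IN}.

The lower bound hides a few informative coordinates under noise that is small in $\ell_p$ but large in $\ell_2$. A Hellinger distance argument, inspired by \cite{BJKS}, shows that a decoder which tolerates the noise can respond to only $d^{1-\Omega(1)}$ coordinates at almost every location. The sketch must therefore spend $\Omega(\log d)$ bits on each informative coordinate.

\section{Formal Problem Statement}\label{s:formal}

We use the one-way communication model of \cite{IW18}. Let $U=\{-\Phi,\ldots,\Phi\}^d$. Alice holds $X=\{x_1,\ldots,x_n\}\subset U$ and Bob holds $y_1,\ldots,y_q\in U$, where $q\leq n$. Alice sends Bob one message, the sketch. We assume $n\geq2$, $\Phi\geq4$ and $\epsilon,\delta\in(0,1/2)$. Logarithms are in base $2$. The \emph{doubling constant} of $X$ is the least $\lambda\geq2$ such that every ball of the metric space $(X,\norm{\cdot}_p)$ is covered by $\lambda$ balls of half the radius.

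\paragraph{Problem -- All-nearest-neighbors in $\ell_p$:}
Bob must output indices $i_1,\ldots,i_q$ such that
\[ \Pr\Big[\norm{y_j-x_{i_j}}_p\leq(1+\epsilon)\min_{x\in X}\norm{y_j-x}_p\ \text{ for all }j\Big]\geq1-\delta. \]

\paragraph{Randomness}
Our sketches use shared randomness, and answer any one query with failure probability $\delta/(2q)$. By Newman's theorem \cite{New}, a one-way protocol with shared randomness, $b$ input bits and error $\delta/2$ yields one with private randomness and error $\delta$, at an extra cost of $O(\log(b/\delta))$ bits. Here $b=O(nd\log\Phi)$, so this cost is within both bounds of Theorem~\ref{thm:ub}. The conversion is not constructive.

\paragraph{Notation}
Let $s=\max\{2,p\}$ and $\rho(a,b)=\norm{a-b}_p^{p/s}$. Then $\rho$ is a metric on $U$ whose nonzero values lie in $[1,2d\Phi]$. For a query $y$, let $x^*$ be a nearest neighbor in $X$, and let
\[ F(x)=\norm{x-y}_p^p=\rho(x,y)^s,\qquad \Delta(a,b)=F(a)-F(b). \]
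Alice discards repeated points, so the points of $X$ are distinct.

\section{Basic Sketch}\label{s:sketch}

For every $p$, the sketch consists of a multigraph on $X$ and some information about each edge. This section describes the graph and the accuracy required on its edges. Its proofs appear in Appendix~\ref{s:deferred}.

\subsection{Comparison Graph}

Each edge has a \emph{level} $i\geq0$ and a \emph{rank} $k\geq0$. Fix the constant $K=\lceil2^{s(2s+1)+4}\rceil$.

\paragraph{Tree edges}
Let $X_0=X$, and let $X_{i+1}$ be a maximal subset of $X_i$ with pairwise $\rho$-distances at least $2^{i+1}$. Join every point of $X_i\setminus X_{i+1}$ to a nearest point of $X_{i+1}$ by a \emph{tree edge} of level $i$ and rank $0$. This edge has length below $2^{i+1}$. Let $\pi_i(x)$ be the first point of $X_i$ reached from $x$ by following tree edges upward. Then $\rho(x,\pi_i(x))<2^{i+1}$.

\paragraph{Shortcuts}
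Fix a level $i$ and put $D_k=5\cdot2^i4^k$. Let $Y_0$ consist of the points of $X_i$ that have another point of $X_i$ within distance $D_0$. For $k=0,1,\ldots$, until $Y_k$ is empty, perform the following round on $Y_k$, starting with all its points unmarked.
\begin{enumerate}
\item While some unmarked point $c$ has at least $K$ unmarked points within distance $D_k$ (counting itself), mark these points and make $c$ their \emph{leader}.
\item Every unmarked point within distance $D_k$ of a marked point adopts the leader of one such point. It remains unmarked.
\item Join each point to its leader, if it has one other than itself. Also join every two unmarked points at distance at most $D_k$. These edges are the \emph{shortcuts} of level $i$ and rank $k$.
\item Let $Y_{k+1}$ be the set of leaders.
\end{enumerate}
Every edge of level $i$ and rank $k$ has length at most $2D_k=10\cdot2^i4^k$.

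\begin{lemma}\label{l:size}
There are at most $9nK^{1-k}$ edges of rank $k$. The graph, with its levels, ranks and leaders, can be stored in $O(n(\log n+\log\log(d\Phi)))$ bits.
\end{lemma}

\paragraph{Paths}
We try to \emph{link} two points $v,w\in X_i$ at level $i$ as follows, for $k=0,1,\ldots$. If $v=w$, stop. If a shortcut of level $i$ and rank $k$ joins them, take it and stop. Otherwise, if both have leaders in round $k$, move each to its leader and continue. In the remaining case the attempt fails. A successful link has at most two edges of each rank.

For distinct $a,b\in X$, let $i(a,b)$ be the least level $i$ at which $\pi_i(a)$ and $\pi_i(b)$ can be linked. The path $\mathcal P(a,b)$ goes up the tree from $a$ to this level, follows the link, and goes down the tree to $b$. Bob can compute it from the graph, and $\mathcal P(b,a)$ is its reverse.

\begin{lemma}\label{l:link}
For distinct $a,b\in X$, the level $i(a,b)$ exists and is at most $\lceil\log\rho(a,b)\rceil$.
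\end{lemma}

\subsection{Edge Estimates}

For an edge $(a,b)$ and a query $y$, write
\[ \ell=\rho(a,b),\qquad R=\rho(y,a)+\rho(y,b)\geq\ell. \]
The mean value theorem gives $|\Delta(a,b)|\leq s\ell R^{s-1}$. An estimate of $\Delta(a,b)$ is \emph{$\eta$-accurate} if its error is at most $\eta\,\ell^{1/2}R^{s-1/2}$. An edge of rank $k$ is \emph{$\eta$-good} if Bob's estimate for it is $\eta2^{-(2s+1)k}$-accurate.

Bob makes one estimate per edge, and negates it when the edge is traversed backward. For any $a,b\in X$, let $\hD(a,b)$ be the sum of the estimates along $\mathcal P(a,b)$, with $\hD(a,a)=0$. Thus $\hD(a,b)=-\hD(b,a)$.

\begin{lemma}\label{l:path}
There is a constant $C_0\geq1$ such that if all edges of $\mathcal P(a,b)$ are $\eta$-good, then
\[ |\hD(a,b)-\Delta(a,b)|\leq C_0\eta\,(F(a)+F(b)). \]
\end{lemma}

\section{Approximate Nearest Neighbor Search}\label{s:ann}

\paragraph{Query algorithm}
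\begin{enumerate}
\item Estimate $\Delta$ on every edge, as in Section~\ref{s:large} or Section~\ref{s:small}.
\item Compute $\hD(a,b)$ for all $a,b\in X$.
\item Return a point $a$ that minimizes $\max_b\hD(a,b)$.
\end{enumerate}

\paragraph{Analysis}
Call $b\in X$ a \emph{contender} if $F(b)\leq3F(x^*)$. High precision is needed only between $x^*$ and the contenders.

\begin{lemma}\label{l:select}
Suppose that all edges are $\frac1{4C_0}$-good, and that for every contender $b\neq x^*$, all edges of $\mathcal P(b,x^*)$ are $\frac{\epsilon}{8C_0}$-good. Then the algorithm returns a $(1+\epsilon)$-approximate nearest neighbor.
\end{lemma}
\begin{proof}
Let $F^*=F(x^*)$. By Lemma~\ref{l:path}, a contender $b$ satisfies
\begin{equation}\label{e:cont}
\hD(b,x^*)\geq F(b)-F^*-\epsilon F^*/2,
\end{equation}
and any other point satisfies $\hD(b,x^*)\geq\frac34F(b)-\frac54F^*>F^*$. By antisymmetry, $\max_b\hD(x^*,b)\leq\epsilon F^*/2$. The output $a$ therefore has $\hD(a,x^*)\leq\epsilon F^*/2$. So it is a contender, and (\ref{e:cont}) gives $F(a)\leq(1+\epsilon)F^*$.
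\end{proof}

\section{Difference Estimation for \texorpdfstring{$p>2$}{p>2}}\label{s:large}

Here $\rho$ is the $\ell_p$ distance. The following proposition is the main step toward Theorem~\ref{thm:ub}(a). It makes all estimates correct at once without paying the $\log n$ factor of a union bound.

\begin{proposition}\label{p:all}
Let $\eta,\beta\in(0,1/2)$. Any list of $N=O(n)$ edges on $X$ has a sketch of
\[ O\left(N\eta^{-p}L\log\frac{L}{\eta\beta}\right) \]
bits such that for every $y\in U$, with probability at least $1-\beta$, Bob obtains $O(\eta)$-accurate estimates for all $N$ edges.
\end{proposition}

\subsection{Coordinate Sampling}

Fix an edge $e=(a,b)$ and let $u=b-a$. For $j$ in the support of $u$, $z\in\R^d$ and $w\in\R$, define
\[ \nu_e(j)=\frac{|u_j|^p}{\ell^p},\qquad W_j(z)=\frac{z_j-a_j}{u_j},\qquad \psi(w)=|w|^p-|w-1|^p. \]
Then $\nu_e$ is a probability distribution, which we extend by zero to the other coordinates. Also,
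\begin{equation}\label{e:psi}
|\psi(w)|\leq p(1+|w|)^{p-1},\qquad|\psi'(w)|\leq p^2(1+|w|)^{p-2}.
\end{equation}
For a subset $P$ of the support of $u$, let
\[ \mu_P(z)=\E_{j\sim\nu_e}\big[\psi(W_j(z))\one_{j\in P}\big],\qquad \kappa_P(z)=1+\norm{(z-a)_P}_p/\ell, \]
where the subscript $P$ restricts a vector to $P$. When $P$ is the whole support, $\mu_P(y)=\Delta(a,b)/\ell^p$. For every $P$ we have $\kappa_P(y)\leq2R/\ell$, and Minkowski's inequality gives
\begin{equation}\label{e:mom}
\E\big[(1+|W_j(z)|)^p\one_{j\in P}\big]\leq\kappa_P(z)^p.
\end{equation}

A \emph{batch} consists of $m=\lceil\eta^{-p}\rceil$ independent samples from $\nu_e$. Given $P$, its \emph{mean at $z$} is the average of $\psi(W_j(z))\one_{j\in P}$ over its samples. The batch is \emph{typical for $z$} if this mean is within $C_1\eta\kappa_P(z)^{p-1}$ of $\mu_P(z)$, and every sample $j\in P$ has $|W_j(z)|\leq C_1\kappa_P(z)/\eta$. Here $C_1$ is a large constant.

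\begin{lemma}\label{l:batch}
For every $z$, a batch is typical for $z$ with probability at least $0.98$. If it is typical, and each $W_j(z)$ is perturbed by at most $\eta^p$, then the perturbed mean is within $O(\eta\kappa_P(z)^{p-1})$ of $\mu_P(z)$.
\end{lemma}
\begin{proof}
Let $\kappa=\kappa_P(z)$ and $p'=p/(p-1)\in(1,2)$. By (\ref{e:psi}) and (\ref{e:mom}), each term of the mean has $L_{p'}$ norm at most $p\kappa^{p-1}$. The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum Z_h|^{p'}\leq2\sum\E|Z_h|^{p'}$ for independent centered $Z_h$. So the error of the mean has $L_{p'}$ norm $O(m^{-1/p}\kappa^{p-1})=O(\eta\kappa^{p-1})$. By Markov's inequality, the first requirement fails with probability at most $0.01$. By (\ref{e:mom}), the second fails with probability at most $m(\eta/C_1)^p\leq0.01$. Finally, by (\ref{e:psi}), the perturbation changes each term by $O(\eta^p(\kappa/\eta)^{p-2})=O(\eta\kappa^{p-1})$.
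\end{proof}

We take medians of batch means, as is usual for heavy-tailed variables \cite{BCL}. If each of $2J-1$ independent means misses a given interval with probability at most $f$, their median misses it with probability at most $(4f)^J$.

Set $\Gamma=CL/(\eta\beta)$ for a large constant $C$. For each edge, Alice stores $\ell^p$ up to relative error $\eta$, in $O(\log\Gamma)$ bits. It then suffices for Bob to estimate $\Delta(a,b)/\ell^p$ with error $O(\eta(R/\ell)^{p-1/2})$.

If $\Gamma\geq n$, Alice draws $O(\log\Gamma)$ batches per edge and stores $(j,a_j,b_j)$ for every sample, in $O(L)$ bits each. Bob takes the median of the means at $y$, with $P$ the whole support. A union bound over the edges proves Proposition~\ref{p:all} in this case. From now on we assume $\Gamma<n$.

\subsection{Private and Shared Coordinates}

\paragraph{Groups}
Every $n$-point metric space has, for each $A>0$, a random partition into parts of diameter at most $A$ that splits any fixed ball of radius $r$ with probability $O(r\log n/A)$ (\cite{Bar}; see \cite[Lemma 3.1]{MN}). For each of the $O(L)$ powers of two $D\in[1,2d\Phi]$, Alice draws such a partition of $X$ with $A=\Gamma^4D$.

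A \emph{group} of scale $D$ consists of the edges $(a,b)$ with $D\leq\ell<2D$ whose first endpoint $a$ lies in a given part. Its \emph{root} $c$ is an arbitrary point of that part. Set
\[ M=\Gamma^{2p+2},\qquad\zeta=\Gamma^{-p-8},\qquad H=\lceil\Gamma^p(2\Gamma^4/\zeta)^p\rceil. \]
Within a group, let $\sigma_j=\sum_e\nu_e(j)$. A coordinate $j$ with $\nu_e(j)>0$ is \emph{private} for $e$ if $\nu_e(j)>\sigma_j/M$, and \emph{shared} for $e$ otherwise. Denote the two sets by $P(e)$ and $S(e)$. Each coordinate is private for fewer than $M$ edges of the group, and
\[ \Delta(a,b)/\ell^p=\mu_{P(e)}(y)+\mu_{S(e)}(y). \]

\paragraph{Private samples}
For each edge $e$, Alice draws $2J-1$ independent batches, where $J$ is a sufficiently large multiple of $\lceil\log\Gamma\rceil$. Each batch is \emph{conditioned on being typical for the root $c$}, with respect to $P(e)$. She stores $(j,a_j,b_j)$ for each sample $j\in P(e)$, and a blank for every other sample. Bob estimates $\mu_{P(e)}(y)$ by the median of the batch means at $y$.

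\paragraph{Shared samples}
Each group runs $m(2J'-1)$ independent \emph{trials}, where $J'$ is a sufficiently large multiple of $\lceil L\rceil$. In a trial, the shared randomness supplies independent exponential variables $E_1,\ldots,E_d$ of mean $1$, and a uniformly random function $g:[d]\to[H]$. For a vector $z$, write $\bar z_j=z_j/(DE_j^{1/p})$.

Every edge $e$ of the group selects the coordinate $j$ that maximizes $|\bar u_j|$. By the standard properties of minima of exponential variables, $j$ has distribution $\nu_e$, and for every $z$,
\begin{equation}\label{e:max}
\norm{\bar z}_\infty^p\ \text{ has the distribution of }\ (\norm z_p/D)^p/E_1.
\end{equation}
The trials thus give each edge $2J'-1$ independent batches. Alice checks whether
\begin{equation}\label{e:check}
1/\Gamma\leq\norm{\bar u}_\infty\leq2\Gamma^5\qquad\text{and}\qquad\norm{\bar a-\bar c}_\infty\leq2\Gamma^5.
\end{equation}
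If (\ref{e:check}) fails or $j\notin S(e)$, she stores a blank for $e$. Otherwise she stores $g(j)$, and the numbers $\bar u_j$ and $\bar a_j-\bar c_j$ rounded to multiples of $\zeta$. She also puts $(j,c_j)$ in the \emph{pool} of the trial, unless it is already there. The edge does not store $j$. If all the pools together have more than $N$ entries, Alice gives up.

Bob treats a blank as a zero term. For any other sample, he looks at the coordinates $j'$ in the pool whose hash is the stored value $g(j)$, and picks one that maximizes $|\bar y_{j'}-\bar c_{j'}|$. He then evaluates
\begin{equation}\label{e:ratio}
W_j(y)=\frac{(\bar y_j-\bar c_j)-(\bar a_j-\bar c_j)}{\bar u_j},
\end{equation}
using $\bar y_{j'}-\bar c_{j'}$ for the first term and the rounded values for the others. He estimates $\mu_{S(e)}(y)$ by the median of the resulting batch means.

Finally, Bob adds the two medians and truncates the sum to $[-p\eta^{-2(p-1)},p\eta^{-2(p-1)}]$. This is his estimate of $\Delta(a,b)/\ell^p$.

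\paragraph{Sketch size}
Each edge stores the name and scale of its group, $O(m\log\Gamma)$ private samples of $O(L)$ bits, and $O(mL)$ shared samples of $O(\log\Gamma)$ bits. There are at most $N$ pool entries. Each takes $O(L)$ bits, including the names of its group and trial, because $\Gamma<n$. The total is $O(NmL\log\Gamma)$, as required.

\subsection{Analysis}

Fix $y$. Call an edge \emph{near} if $R\leq\ell/\eta^2$. If an edge is not near, then both $\Delta(a,b)/\ell^p$ and its truncated estimate have absolute value at most $p(R/\ell)^{p-1}\leq p\eta(R/\ell)^{p-1/2}$. Such an edge is therefore always $O(\eta)$-accurate.

For a near edge the true value lies in the truncation interval, so truncation does not increase the error. Say that a batch mean or a median \emph{errs} if its error exceeds $C_2\eta(R/\ell)^{p-1}$, for a large constant $C_2$. It suffices to show that, with probability $1-\beta$, Alice does not give up and no median of a near edge errs.

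The first endpoints of the near edges of scale $D$ lie within $2D/\eta^2$ of $y$, hence within $4D/\eta^2$ of each other. The partition splits them with probability $O(L\eta^{-2}\Gamma^{-4})=O(\Gamma^{-2})$. So with probability at least $1-\beta/4$, at every scale the near edges all belong to one group. Fix partitions with this property. There are then $O(L)$ groups that contain near edges, and each has
\begin{equation}\label{e:root}
\norm{y-c}_p\leq2\Gamma^4D.
\end{equation}

\begin{lemma}\label{l:pool}
Alice gives up with probability at most $\beta/4$.
\end{lemma}
\begin{proof}
If edge $e$ puts $j$ in a pool, then $|\bar u_j|\geq1/\Gamma$ and $j\in S(e)$. Hence
\[ E_j\leq(2\Gamma)^p\nu_e(j)\leq(2\Gamma)^p\sigma_j/M. \]
The last bound does not depend on $e$, so $j$ enters the pool with probability at most $(2\Gamma)^p\sigma_j/M$. The sum $\sum_j\sigma_j$ is the number of edges in the group, and a group has $O(mL)=O(\Gamma^p)$ trials. The expected total size of the pools is thus $O(N\Gamma^{2p}/M)=O(N/\Gamma^2)$. Apply Markov's inequality.
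\end{proof}

In the next two lemmas we analyze the estimates as if Alice never gave up.

\begin{lemma}\label{l:shared}
With probability at least $1-\beta/4$, no shared median of a near edge errs.
\end{lemma}
\begin{proof}
Fix a near edge and a trial, and let $j$ be the selected coordinate. The vectors $u$, $a-c$ and $y-c$ have norm at most $2\Gamma^4D$, and $\norm u_p\geq D$. By (\ref{e:max}), except with probability $4\Gamma^{-p}$, both (\ref{e:check}) and $\norm{\bar y-\bar c}_\infty\leq2\Gamma^5$ hold.

Call $j'$ \emph{heavy} if $|\bar y_{j'}-\bar c_{j'}|\geq\zeta$. Since $\Pr[E_{j'}\leq x]\leq x$, the expected number of heavy coordinates is at most $(2\Gamma^4/\zeta)^p$. The hash is independent of the exponential variables. So, except with probability $\Gamma^{-p}$, no heavy $j'\neq j$ has $g(j')=g(j)$.

Suppose that all these events hold and $j\in S(e)$. Then $j$ is in the pool. Either Bob picks $j'=j$, or $j'$ is not heavy, in which case $j$ is not heavy either. In both cases his value for $\bar y_j-\bar c_j$ is off by at most $2\zeta$. In (\ref{e:ratio}), the numerator has absolute value at most $4\Gamma^5$ and error at most $3\zeta$. The denominator has absolute value at least $1/\Gamma$ and error at most $\zeta$. The error in $W_j(y)$ is therefore at most $14\Gamma^7\zeta\leq\eta^p$.

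By Lemma~\ref{l:batch}, a batch errs with probability at most $0.02+5m\Gamma^{-p}\leq0.03$. The median errs with probability at most $8^{-J'}$. This is at most $\beta/(4N)$, since $N=O(n)$ and $1/\beta<n$.
\end{proof}

\begin{lemma}\label{l:private}
With probability at least $1-\beta/4$, no private median of a near edge errs.
\end{lemma}
\begin{proof}
Fix a near edge $e$, let $P=P(e)$, and put
\[ \alpha_e=\norm{(y-c)_P}_p^p/\ell^p=\E\big[|W_j(y)-W_j(c)|^p\one_{j\in P}\big]. \]
Let $f_e$ be the probability that one of its conditioned batches errs. We claim that
\begin{equation}\label{e:fe}
f_e\leq\min\{0.03,\ 2m\eta^{-p^2}\alpha_e\}.
\end{equation}
Conditioning multiplies probabilities by at most $1/0.98$, so the first bound follows from Lemma~\ref{l:batch} at $y$.

The second bound is trivial unless $\alpha_e\leq\eta^p$, so assume this. Then $\kappa_P(c)\leq\kappa_P(y)+1\leq3R/\ell$. By (\ref{e:psi}), (\ref{e:mom}) and H\"older's inequality,
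\[ |\mu_P(y)-\mu_P(c)|=O\big(\alpha_e^{1/p}(R/\ell)^{p-2}\big)=O\big(\eta(R/\ell)^{p-1}\big). \]
The batch is typical for $c$ by construction. By the second part of Lemma~\ref{l:batch}, it can err only if some sample $j\in P$ has $|W_j(y)-W_j(c)|>\eta^p$. By Markov's inequality this has probability at most $2m\eta^{-p^2}\alpha_e$, which proves (\ref{e:fe}).

The median of $e$ thus errs with probability at most $(4f_e)^J\leq4f_e\cdot8^{1-J}\leq8^{-J}\Gamma^{O(1)}\alpha_e$. Each coordinate is private for fewer than $M$ edges of a group. So by (\ref{e:root}), the edges of the group of $e$ satisfy
\[ \sum_{e'}\alpha_{e'}\leq M\norm{y-c}_p^p/D^p\leq\Gamma^{O(1)}. \]
Summing over the $O(L)$ groups with near edges, the failure probability is at most $8^{-J}\Gamma^{O(1)}\leq\beta/4$.
\end{proof}

The partition and the three lemmas each contribute failure probability at most $\beta/4$. This proves Proposition~\ref{p:all}.

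\paragraph{Proof of Theorem~\ref{thm:ub}(a).}
For each rank $k$ that occurs, apply Proposition~\ref{p:all} to the edges of rank $k$, with
\[ \eta_k=c_0\epsilon2^{-(2p+1)k},\qquad\beta_k=2^{-k-2}\delta/q, \]
where $c_0$ is a small constant. With probability at least $1-\delta/(2q)$, all edges are $\frac\epsilon{8C_0}$-good, and Lemma~\ref{l:select} applies. By Lemma~\ref{l:size}, the graph takes $O(nL)$ bits and the estimates take
\[ \sum_{k\geq0}O\left(nK^{-k}\cdot\epsilon^{-p}2^{p(2p+1)k}\cdot L\cdot(k+1)\log\frac{qL}{\epsilon\delta}\right)=O\left(\frac{nL}{\epsilon^p}\log\frac{qL}{\epsilon\delta}\right) \]
bits, by the choice of $K$. \qed

\section{Difference Estimation for \texorpdfstring{$p\leq2$}{p<=2}}\label{s:small}

Now $s=2$. For $p\leq2$, the real line with the metric $|x-x'|^{p/2}$ embeds isometrically in Hilbert space \cite{Sch}. Applying this to each coordinate, Alice and Bob fix an isometric copy of the finite space $(U,\rho)$ in a Euclidean space. In this section we identify points with their images.

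\begin{lemma}\label{l:hilbert}
For every integer $m\geq1$, an edge has a sketch of $O(m+\log\log(d\Phi))$ bits such that for every $y\in U$ and $t\geq1$, Bob's estimate is $O(\sqrt{t/m})$-accurate with probability at least $1-2e^{-tR/\ell}$.
\end{lemma}
\begin{proof}
Let $u=b-a$, $o=(a+b)/2$ and $\mu=\Delta(a,b)/\ell=2\langle u/\ell,y-o\rangle$. Note that $\norm{y-o}_2\leq R/2$, so $|\mu|\leq R$. Using shared standard Gaussian vectors $g_1,\ldots,g_m$, define
\[ v=\frac{\sqrt{2\pi}}m\sum_{h=1}^m\mathrm{sign}\langle g_h,u\rangle\,g_h,\qquad Z=\langle v,y-o\rangle. \]
Then $Z$ is an average of $m$ independent terms of mean $\mu$. Each term has the absolute value of a centered Gaussian with variance $O(R^2)$. By the sub-Gaussian tail bound, with probability at least $1-2e^{-tR/\ell}$,
\begin{equation}\label{e:subg}
|Z-\mu|=O\big(R\sqrt{tR/(m\ell)}\big).
\end{equation}

Alice stores the $m$ signs, a floating point number $\tilde\ell\in[(1-\frac1{2m})\ell,\ell]$, and the integer $\lfloor m\langle v,o\rangle/\tilde\ell\rfloor$ modulo $8m^2$. Bob can compute $v$. Hence he knows, modulo $Q=8m\tilde\ell$, a number $Z'$ with $|Z'-Z|\leq\ell/m$. He outputs $\tilde\ell Z''$, where $Z''$ is the representative of $Z'$ in $[-Q/2,Q/2)$.

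Suppose that $|\mu|\leq Q/4$. Either $Z''=Z'$, or else $|Z'-\mu|\geq Q/4$ while $|Z''-\mu|\leq3Q/4$. In both cases $|Z''-\mu|\leq3|Z'-\mu|$. By (\ref{e:subg}), the error of the output is at most
\[ 3\ell|Z-\mu|+4\ell R/m=O\big(\sqrt{t/m}\;\ell^{1/2}R^{3/2}\big). \]
Suppose instead that $|\mu|>Q/4$. Then $R>m\ell$ and $|Z''|\leq2|\mu|$. The error is at most $3\ell R\leq3m^{-1/2}\ell^{1/2}R^{3/2}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ub}(b).}
Let $\beta=\delta/(2q)$. Choose a large constant $C_3$, and then a much larger constant $C_4$. Sketch each edge of rank $k$ by Lemma~\ref{l:hilbert}, with
\[ m=\big\lceil C_42^{13k}\big(\epsilon^{-2}\ln(\lambda/\beta)+\ln(n/\beta)\big)\big\rceil. \]
Since $K=2^{14}$ and $n\log\log(d\Phi)=O(n\log n+n\log\log\Phi+\log d)$, Lemma~\ref{l:size} gives the stated size.

We verify the two hypotheses of Lemma~\ref{l:select}. Taking $t=C_3\ln(n/\beta)$ in Lemma~\ref{l:hilbert}, all $O(n)$ edges are $\frac1{4C_0}$-good with probability at least $1-\beta/2$.

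For the second hypothesis, let $r=\rho(y,x^*)$. If $r=0$, then $x^*$ is the only contender. Otherwise let $I=\lceil\log(3r)\rceil$. Every contender $b$ has $\rho(b,x^*)\leq3r$, so by Lemma~\ref{l:link} the path $\mathcal P(b,x^*)$ uses only levels up to $I$.

Consider a level $i=I-h$. As $b$ ranges over the contenders, the distinct points $\pi_i(b)$ are $2^i$-separated and lie within $2^{I+2}$ of $x^*$. The space $(X,\rho)$ has doubling constant at most $\lambda^2$, so there are at most $\lambda^{2h+8}$ such points. The point $\pi_i(b)$ determines its tree edge of level $i$ and its link to $\pi_i(x^*)$. Hence these paths together contain at most $4\lambda^{2h+8}$ edges of level $i$ and rank $k$.

Each such edge has $\ell\leq60\cdot4^k2^{-h}r$ and $R\geq2r$, so $R/\ell\geq2^h4^{-k}/30$. Apply Lemma~\ref{l:hilbert} with $t=C_38^k\ln(\lambda/\beta)$. Then $\sqrt{t/m}\leq\sqrt{C_3/C_4}\,\epsilon2^{-5k}$. So all these edges are $\frac\epsilon{8C_0}$-good, except with probability
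\[ \sum_{h,k\geq0}8\lambda^{2h+8}(\beta/\lambda)^{C_32^{h+k}/30}\leq\beta/2. \]
Lemma~\ref{l:select} completes the proof. \qed

\appendix
\section{Deferred Proofs from Section~\ref{s:sketch}}\label{s:deferred}

\begin{proof}[Proof of Lemma~\ref{l:size}]
Fix a level $i$. A point of $Y_0\cap X_{i+4}$ has a neighbor in $X_i$ within distance $5\cdot2^i$. Since $X_{i+4}$ is $16\cdot2^i$-separated, this neighbor is outside $X_{i+4}$, and no two points of $Y_0\cap X_{i+4}$ share it. Hence $|Y_0|\leq2|X_i\setminus X_{i+4}|$. Summed over the levels, this is at most $8n$.

Each leader marks at least $K$ new points, so $|Y_k|\leq K^{-k}|Y_0|$. After Step 1, each unmarked point has fewer than $K$ unmarked points within distance $D_k$, so round $k$ creates at most $K|Y_k|$ edges. Adding the $n-1$ tree edges gives the count. For each of the $O(n)$ edges we store its ordered endpoints, level, rank and type, in $O(\log n+\log\log(d\Phi))$ bits.
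\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:link}]
Let $i=\lceil\log\rho(a,b)\rceil$, $v=\pi_i(a)$ and $w=\pi_i(b)$. Then $\rho(v,w)\leq5\cdot2^i=D_0$. We show that at the start of step $k$ of the linking procedure, either $v=w$, or $v,w\in Y_k$ and $\rho(v,w)\leq D_k$. This holds for $k=0$.

Suppose it holds at step $k$, with $v\neq w$. If both points are unmarked, a shortcut joins them. Otherwise one is marked, and lies within $D_k$ of its leader. The other then has a leader too, within distance $2D_k$. The two leaders belong to $Y_{k+1}$ and are at distance at most $4D_k=D_{k+1}$. So the procedure never fails. It stops because $Y_k$ is eventually empty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:path}]
Let $i=i(a,b)$ and $R_0=\rho(y,a)+\rho(y,b)$. By Lemma~\ref{l:link}, $2^i\leq2R_0$. The true differences along the path sum to $\Delta(a,b)$, so we only need to add up the errors.

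The path has at most two tree edges of each level $h<i$. Each has $\ell<2^{h+1}$ and $R=O(R_0)$, so its error is $O(\eta2^{(h-i)/2}R_0^s)$. It also has at most two shortcuts of each rank $k$. Their endpoints lie within $O(4^k2^i)$ of $a$ or $b$, so $R=O(4^kR_0)$. The error of each is at most $\eta2^{-(2s+1)k}R^s=O(\eta2^{-k}R_0^s)$. Both series are geometric, and $R_0^s\leq2^{s-1}(F(a)+F(b))$.
\end{proof}

\section{Lower Bound for Nearest Neighbor Sketches}\label{s:lb}

We prove Theorem~\ref{thm:lb}, using notation independent of the earlier sections. Let $g$ be a standard Gaussian vector in $\R^d$. Set
\[ \gamma=\frac{1-2/p}3,\quad t=\Big\lfloor\frac14\log\frac1\delta\Big\rfloor,\quad m=\lfloor(30\epsilon)^{-p}\rfloor,\quad B=m^{1/p},\quad k=2tm,\quad\sigma=\frac{\epsilon}{8\,\E\norm g_p}. \]
We take $c\leq\gamma/(p+4)$ sufficiently small. Then $d$ exceeds any required constant, $t\geq1$, $p\leq B\leq1/(30\epsilon)$, and
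\begin{equation}\label{e:par}
(t/\epsilon)^{p+4}\leq d^\gamma,\qquad\sigma=\Omega(\epsilon d^{-1/p}),\qquad\Pr[\norm{\sigma g}_p>\epsilon]\leq1/8.
\end{equation}
We work on the torus $\mathbb T=(\R/d^3\mathbb Z)^d$ with its uniform probability measure. For a measurable $f:\mathbb T\to[0,1]$, let $\tilde f(v)=\E f(v+\sigma g)$. We write $e_j$ for the $j$th basis vector and $\one_T$ for the indicator vector of $T\subset[d]$.

\subsection{Sensitivity of Smoothed Functions}

\begin{lemma}\label{l:sens}
Let $f:\mathbb T\to[0,1]$ be measurable, $\theta\in\R$ and $\xi=1/(4t)$. Let $A$ be the set of $v$ such that $\tilde f(v)\leq\theta$, while $\tilde f(v+Be_j)\geq\theta+\xi$ for at least $d^{1-\gamma}$ coordinates $j$. Then $A$ has measure at most $d^{-2k}$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the measure of $A$, and assume $\alpha>0$. Split the noise by setting
\[ \tau^2=\frac{\xi^2\sigma^2}{32\ln d},\qquad\sigma_0^2=\sigma^2-\tau^2\geq\sigma^2/4,\qquad f_0(v)=\E f(v+\sigma_0g). \]
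Since $\nabla f_0(v)=\E[g\,f(v+\sigma_0g)]/\sigma_0$, the function $f_0$ is $(2/\sigma)$-Lipschitz in $\ell_2$. Also $\tilde f(v)=\E f_0(v+\tau g)$. By Gaussian concentration, for every $v$ and either sign,
\begin{equation}\label{e:conc}
\Pr\big[\pm(f_0(v+\tau g)-\tilde f(v))\geq\xi/2\big]\leq\exp\Big(-\frac{\xi^2\sigma^2}{32\tau^2}\Big)=\frac1d.
\end{equation}

Let $V$ be a uniform point of $A$ plus $\tau g$. Its density is $\varphi/\alpha$, where $\varphi(v)=\Pr[v+\tau g\in A]$. Put $\chi=\sqrt{\varphi/\alpha}$, a smooth positive function. We bound
\[ \mathcal H=\sum_{j=1}^d\int_{\mathbb T}\big(\chi(v-Be_j)-\chi(v)\big)^2\,dv \]
from both sides.

For the lower bound, let $G=\{v:f_0(v)\geq\theta+\xi/2\}$. Let $w_j$ be the fraction of $v\in A$ with $\tilde f(v+Be_j)\geq\theta+\xi$, so that $\sum_jw_j\geq d^{1-\gamma}$. By (\ref{e:conc}), $\Pr[V\in G]\leq1/d$ and $\Pr[V+Be_j\in G]\geq w_j/2$. Integrating over $G$ only, and using $(x-x')^2\geq x^2/2-x'^2$, we get
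\[ \mathcal H\geq\sum_j\Big(\frac{w_j}4-\frac1d\Big)\geq\frac{d^{1-\gamma}}8. \]

For the upper bound, fix $v$ and let $b=\E[g\mid v+\tau g\in A]$. Then $\nabla\varphi(v)=\varphi(v)b/\tau$. By Jensen's inequality,
\[ e^{\norm b_2^2}\leq\E\big[e^{\langle b,g\rangle}\mid v+\tau g\in A\big]\leq e^{\norm b_2^2/2}/\varphi(v), \]
so $\norm b_2^2\leq2\ln(1/\varphi(v))$. Write each difference in $\mathcal H$ as an integral of $\partial_j\chi$ and apply Cauchy--Schwarz. This gives
\[ \mathcal H\leq B^2\int\norm{\nabla\chi}_2^2=\frac{B^2}{4\alpha}\int\frac{\norm{\nabla\varphi}_2^2}\varphi\leq\frac{B^2}{2\alpha\tau^2}\int\varphi\ln\frac1\varphi\leq\frac{B^2}{2\tau^2}\ln\frac1\alpha. \]
The last step uses $\int\varphi=\alpha$ and the concavity of $x\ln(1/x)$.

Combining the two bounds with (\ref{e:par}) and $k\leq2t\epsilon^{-p}$,
\[ \ln\frac1\alpha\geq\frac{d^{1-\gamma}\tau^2}{4B^2}=\Omega\Big(\frac{d^{2\gamma}\epsilon^4}{t^2\ln d}\Big)=\Omega\Big(\frac{kd^\gamma}{\ln d}\Big), \]
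which exceeds $2k\ln d$ for large $d$.
\end{proof}

\subsection{A Single Pair}

A \emph{random pair} is given by a uniform $z\in\mathbb T$ and $k$ independent uniform indices in $[d]$, arranged in $m$ \emph{blocks} of $2t$ indices each. Its two points are $z\pm u$, where $u$ is the indicator vector of the set of all these indices.

Say that $f$ \emph{resolves} a block if the indices in the block are distinct, and every set $T$ of $t$ of them satisfies
\[ \tilde f(z+B\one_T)\geq3/4\qquad\text{and}\qquad\tilde f(z-B\one_T)\leq1/4. \]
Say that $f$ \emph{fits} the pair if it resolves at least half of its blocks.

\begin{lemma}\label{l:fit}
A fixed measurable $f:\mathbb T\to[0,1]$ fits a random pair with probability $d^{-\Omega(k)}$.
\end{lemma}
\begin{proof}
Fitting is preserved when we replace $f(v)$ by $1-f(-v)$ and $z$ by $-z$. At the cost of a factor $2$, it is thus enough to bound, for every $f$, the probability that $f$ fits and $\tilde f(z)\leq1/2$.

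Let $\theta_h=\frac12+\frac h{4t}$, and let $A_h$ be the set of Lemma~\ref{l:sens} for $\theta=\theta_h$. There are at most $d^t$ sets $T\subset[d]$ with $|T|<t$. So except with probability $d^{t-2k}\leq d^{-k}$, all of them have $z+B\one_T\notin A_{|T|}$. Fix such a $z$ with $\tilde f(z)\leq1/2$.

Reveal the indices of a block one at a time, maintaining a set $T$ that is initially empty. The next index $j$ is a \emph{hit} if $\tilde f(z+B\one_T+Be_j)\geq\theta_{|T|+1}$. If it is not a hit, add it to $T$. Stop early if an index repeats or if $|T|=t$. In either case the block is not resolved; in the second, this is because $\tilde f(z+B\one_T)<\theta_t=3/4$. A resolved block therefore has more than $t$ hits.

Throughout the process, $\tilde f(z+B\one_T)\leq\theta_{|T|}$. Since $z+B\one_T\notin A_{|T|}$, each new index is a hit with conditional probability at most $d^{-\gamma}$. So a block is resolved with probability at most $\binom{2t}td^{-\gamma t}\leq(4d^{-\gamma})^t$. The blocks are independent given $z$. Hence $f$ fits with probability at most $2^m(4d^{-\gamma})^{tm/2}=d^{-\Omega(k)}$.
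\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The instance}
Draw $N=\lfloor n/2\rfloor$ independent random pairs. For the $i$th pair, identify $\mathbb T$ with the box $Q_i=10id^4e_1+[0,d^3)^d$, and put $x_i^\pm=z_i\pm u_i$ in the data set. If $n$ is odd, add the origin.

To draw the query, choose uniformly a pair $i$, one of its blocks, $t$ positions in that block, and a sign. Let $T$ be the set of indices in these positions. The query is the point of $Q_i$ that represents $z_i\pm B\one_T+\sigma g$.

Finally, multiply all points by $d^2$ and round them to the integer grid. The coordinates are then at most $nd^7\leq\Phi$ in absolute value. We continue to measure in the original units, in which rounding moves a point by at most $1/(2d)\leq\epsilon/2$.

\paragraph{The correct answer}
Call a pair \emph{regular} if its $k$ indices are distinct and $z_i$ is more than $B+1$ away from the boundary of $Q_i$. A pair is irregular with probability at most $k^2/d+2(B+1)/d^2\leq1/8$.

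Consider a regular pair and the sign $+$; the other sign is symmetric. Without noise and rounding, the $p$th powers of the distances from the query to $x_i^+$ and $x_i^-$ are
\[ t(B-1)^p+k-t\qquad\text{and}\qquad t(B+1)^p+k-t. \]
The first lies in $[1,3tB^p]$, and the second exceeds it by at least $2ptB^{p-1}$. Since $B\geq p$, the ratio of the distances is at least $(1+\frac{2p}{3B})^{1/p}\geq1+\frac1{3B}\geq1+10\epsilon$.

If $\norm{\sigma g}_p\leq\epsilon$, the query does not wrap around the torus, and noise and rounding change each distance by at most $2\epsilon$. All data points outside the pair are more than twice as far as $x_i^+$. So $x_i^+$ is the only correct answer.

\paragraph{Counting messages}
Suppose a protocol uses at most $S$ bits. Fix all its coins so that it errs with probability at most $\delta$ on this distribution. For a message $w$ and $i\in[N]$, let $f_{w,i}(v)=1$ if Bob, given $w$ and the query in $Q_i$ that represents $v$, outputs the index of $x_i^+$. Let $f_{w,i}(v)=0$ otherwise. These functions do not depend on the data set.

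Given the data set, call a block \emph{bad} if for some choice of positions and sign, Bob errs with probability more than $1/8$ over $g$. There are at most $2\cdot4^t$ choices. So a random block of a random pair is bad with probability at most $16\cdot4^t\delta\leq16\sqrt\delta$.

Let $w$ be Alice's message. By (\ref{e:par}) and the description of the correct answer, if pair $i$ is regular then $f_{w,i}$ resolves each of its blocks that is not bad. For a uniform $i$, the function $f_{w,i}$ thus fails to fit pair $i$ with probability at most $1/8+32\sqrt\delta\leq1/4$. By Markov's inequality, with probability at least $1/2$, at least $N/2$ pairs are fitted.

On the other hand, for a \emph{fixed} message $w$, the events ``$f_{w,i}$ fits pair $i$'' are independent, and Lemma~\ref{l:fit} bounds each of them. A union bound over messages and sets of pairs gives
\[ \frac12\leq2^{S+1}\cdot2^N\cdot d^{-\Omega(kN)}. \]
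Therefore $S=\Omega(Nk\log d)=\Omega(\epsilon^{-p}n\log d\log(1/\delta))$. \qed

\end{document}
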